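# Passing Saddle Points at Nesterov's Rate with Stochastic Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lin and Abernethy (2020) proposed that heavy ball momentum helps nonconvex training by shortening the time spent near saddle points by a factor $1-\beta$. Their theorem assumes three properties of the trajectory, and they left open when such properties hold, even for phase retrieval. We prove the $1-\beta$ speedup with no assumption on the trajectory, and with global optimality as the conclusion, for every sufficiently wide factorized objective $\varphi(UU^\top)$ in which $\varphi$ is convex and three times continuously differentiable and has a minimizer. The class contains overparameterized phase retrieval with arbitrary design vectors, two-layer networks with quadratic activation, and factorized matrix sensing. With a constant step size, vanishing weight decay and a vanishing isotropic perturbation, the last iterate of SGD with momentum at most $\beta$ has error
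$$O\Big(\frac{d^3(1-\beta)}{t}+\frac{d^4}{t^2}\Big),$$
where $d$ is the number of rows of $U$. A lower bound matches the dependence on both $\beta$ and $t$. Letting the momentum increase to one therefore gives Nesterov's rate $1/t^2$ globally on a nonconvex problem, without restarts or negative curvature steps. The proof shows that the algorithm is an interior point method whose barrier is supplied by the noise stored in the momentum.

## 1 Introduction

Why does momentum help on nonconvex problems? Wang, Lin and Abernethy (2020) suggested that it accumulates gradient noise along directions of negative curvature. They bounded the time to reach an $(\epsilon,\epsilon)$-second-order stationary point by $\tilde O((1-\beta)\epsilon^{-10})$. Their result assumes that the momentum is correlated with negative curvature (CNC) and has three further properties (APAG, APCG and GrACE), which they checked numerically. It also requires $1-\beta$ to exceed a constant determined by the problem parameters.

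This leaves three questions. Does the factor $1-\beta$ survive without assumptions on the trajectory? Does it apply to the whole run, up to a global minimum? How close to one should $\beta$ be? We answer them for the overparameterized form of their main example, phase retrieval, and more generally for
$$\min_{U\in\mathbb R^{d\times k}} f(U):=\tfrac12\varphi(UU^\top),\qquad \varphi\text{ convex}. \tag{1}$$
The origin is always a critical point of (1), and there can be exponentially many other saddle points with arbitrarily weak negative curvature. We assume no strong convexity, restricted isometry, eigengap or randomness of the data.

> **Algorithm 1: SGD with stochastic heavy ball momentum**
>
> For $t=0,1,2,\dots$:
> 1. $g_t=(\nabla\varphi(U_tU_t^\top)+E_t)\,U_t+\lambda_tU_t+\sigma_t\Xi_t$.
> 2. $m_t=\beta_tm_{t-1}+g_t$.
> 3. $U_{t+1}=U_t-\eta m_t$.

Here $E_t$ is the minibatch error, $\lambda_t$ is weight decay, and $\Xi_t$ is an isotropic perturbation. All parameters are fixed before the run.

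**Contribution.** Let $\varphi^*$ be the minimum of $\varphi$ over positive semidefinite (PSD) matrices. For every cap $\beta\in[0,1]$ we give a schedule with $\beta_t\le\beta$ that reaches $\varphi(U_tU_t^\top)\le\varphi^*+\epsilon$ in
$$O\big(d^3(1-\beta)\,\epsilon^{-1}+d^2\epsilon^{-1/2}\big)$$
iterations (Theorem 1). For fixed $d$, no monotone schedule with a stable constant step size does better (Theorem 2). To our knowledge this is the first global $O(1/t^2)$ rate for a momentum method applied to (1) with a general convex loss. Earlier guarantees in this generality are local, or have a much worse dependence on $\epsilon$.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $X\succ0$, let $\|\Delta\|_X=\|X^{-1/2}\Delta X^{-1/2}\|$. If $X\succeq cM$, then $\|\Delta\|_X\le\|\Delta\|_M/c$. The symbols $c$, $C$, $O(\cdot)$ and $\lesssim$ involve only absolute constants.

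## 2 Background

### 2.1 A thought experiment

This subsection is heuristic. Take $d=1$, so that $U$ is a particle in $\mathbb R^k$ moving in a radial potential. When $k$ is large, almost all the noise is tangential, and the momentum stores it as a tangential velocity of squared size $\tau$. The resulting centrifugal force is $\tau/\|U\|$, which is the force of the barrier $-\frac\tau2\log\|U\|^2$.

The barrier keeps the particle off the critical point $U=0$ and costs about $\tau$ in objective value. It also provides curvature of order at least $\tau$, however flat $\varphi$ is. Relaxing at curvature $\tau$ takes about $(1-\beta)/\tau$ steps, until critical damping is reached at $1-\beta\approx\sqrt\tau$. Repeatedly halving $\tau$ should therefore reach error $\epsilon$ in about $(1-\beta)/\epsilon+1/\sqrt\epsilon$ steps.

Two things make the proof harder than this picture. For $d>1$ the matrices involved do not commute, and $UU^\top$ has eigenvalues on many scales. Also, the step size is constant while the friction tends to zero, so discretization errors must be smaller than a vanishing rate of dissipation.

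### 2.2 Examples

**Phase retrieval.** Take $\varphi(X)=\frac1n\sum_i(a_i^\top Xa_i-y_i)^2$ with $y_i=(a_i^\top w^*)^2$. Width $k=1$ is the objective of Wang, Lin and Abernethy. If $\|a_i\|\le1$ and $\|w^*\|\le1$, then $\varphi/12$ satisfies Assumption 1 below, whatever the design vectors are.

**Quadratic networks.** The output $\sum_j[(u_j^\top a)^2-(v_j^\top a)^2]$ is linear in the Gram matrix of the stacked weights. Any convex loss of it has the form (1).

**Bilinear models.** A convex loss of $U_1U_2^\top$, with or without a penalty on $\|U_1\|^2+\|U_2\|^2$, has the form (1) after stacking. This includes matrix sensing, matrix completion and two-layer linear networks.

### 2.3 Related works

**Heavy ball method.** Polyak's acceleration on quadratics does not extend to all smooth convex functions (Goujaud et al., 2023; Ma and Zhang, 2026). Randomized schedules give $O(t^{-3/2})$ in the convex case (He and Zhang, 2026). With a Lipschitz Hessian, partial acceleration is known for strongly convex functions (arXiv:2612.10227). In some noise-dominated regimes momentum gives no gain (Kidambi et al., 2018). Wang and Abernethy (2020) study heavy ball for phase retrieval, but the current version of their paper reports an error in the proof.

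**Factorized objectives.** For sufficient width, second-order stationary points of (1) are global minima (Burer and Monteiro, 2003; Journée et al., 2010; Du and Lee, 2018). Approximate versions of this fact require a curvature tolerance of order $\epsilon$ to certify error $\epsilon$. That tolerance costs $\tilde O(\epsilon^{-7/2})$ iterations with the accelerated method of Jin et al. (2018).

From a sufficiently accurate initialization, Bhojanapalli et al. (2016) obtain $O(1/t)$, and Li and Lin (2020) obtain an accelerated rate with a constrained method. Xu et al. (2024) accelerate least-squares factorization from an unbalanced start. Zhang and Peyré (2026) observe that the heavy ball flow of a two-layer linear network closes on the joint covariance of weights and velocities, and prove linear convergence under an additional certificate. We use the same joint covariance.

**Tools that we borrow.** The link between annealing and central paths is due to Abernethy and Hazan (2016), building on Kalai and Vempala (2006). Free energies are standard for mean-field Langevin dynamics (Chizat, 2022; Chen et al., 2024). We also use path-following estimates (Nesterov and Nemirovskii, 1994), the splitting of Bussi and Parrinello (2007), the modified energy of the Verlet integrator (Hairer et al., 2006), a hypocoercive cross term (Villani, 2009), and the Lyapunov equation of Bures–Wasserstein geometry (Bhatia et al., 2019).

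## 3 Main Results

**Assumption 1.** The function $\varphi$ is convex and $C^3$ on the symmetric $d\times d$ matrices. It has a minimizer $X^*$ over the PSD cone with $\operatorname{tr}X^*\le1$. On the ball $\|X\|\le5$, its first three derivatives have norm at most $1$ as multilinear forms.

The numerical bounds are a normalization. Any convex $C^3$ function with a PSD minimizer satisfies them after replacing $\varphi(X)$ by $\varphi(RX)/L$ for suitable $R$ and $L$.

**Schedule.** Let $\kappa>0$ be a sufficiently small absolute constant. Given $\beta\in[0,1]$, set
$$\eta=\frac{\kappa^2}{d},\qquad \tau_0=\frac{100}{d},\qquad \theta_t=\max\{1-\beta,\sqrt{\eta\tau_t}\},\qquad \frac1{\tau_{t+1}}=\frac1{\tau_t}+\frac{\kappa\eta}{d\,\theta_t},$$
$$\beta_t=1-\theta_t,\qquad \lambda_t=d\tau_t,\qquad \sigma_t^2=\frac{2\theta_t\tau_t}{\eta}. \tag{2}$$
If $1-\beta\ge10\kappa/d$, then $\beta_t=\beta$ throughout. If $\beta=1$, then $1-\beta_t=\Theta(d/(t+d^2))$.

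Define also
$$u_t=\sqrt{\frac{2\eta\tau_t}{1+\beta_t}},\qquad h_t=\frac{u_t}{\sqrt{\tau_t}},\qquad \rho_t=\frac{u_t^2}{\theta_t}.$$
Dropping the index, we have
$$\eta\tau\le u^2\le2\eta\tau,\qquad h^2d\le2\kappa^2,\qquad ud\le15\kappa,\qquad \rho\le2\theta\le2. \tag{3}$$

**Perturbations.** We initialize $U_0=d^{-1/2}\Xi_{-2}$ and $m_{-1}=(u_0/\eta)\Xi_{-1}$, and allow either of two choices.

- **Gaussian.** The $\Xi_t$ are fresh matrices with independent $N(0,1/k)$ entries.
- **Orthogonalized.** The $2d$ rows of $\Xi_{-2}$ and $\Xi_{-1}$ are orthonormal. For $t\ge0$, the rows of $\Xi_t$ are orthonormal and orthogonal to the rows of $U_t$ and $m_{t-1}$. This is possible whenever $k\ge3d$.

### 3.1 The required property

Our analysis needs one property of the trajectory, which we will prove. For $X\succ0$ let
$$\Phi_\tau(X)=\varphi(X)/\tau+d\operatorname{tr}X-\log\det X.$$
Since $\varphi\ge\varphi^*$ on the PSD cone, $\Phi_\tau$ has a unique minimizer $M=M_\tau$. These minimizers form the *central path*.

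For $X=UU^\top$, define the rescaled gradient and velocity
$$A=\nabla\varphi(X)+d\tau I,\qquad N(U)=\frac{u}{2\tau}AU,\qquad Y_t=-\frac{\eta}{u_t}m_{t-1}-N_t(U_t).$$
A *state* is a pair $(U,Y)$ together with the current parameters. Let $\Pi=U^\top X^{-1}U$ be the projection onto the row space of $U$, and put
$$S=Y(I-\Pi)Y^\top,\qquad \ell(S)=\operatorname{tr}S-\log\det S-d.$$

**Definition 1.** The potential, kinetic and total gaps of a state are
$$\mathcal G=\Phi_\tau(X)-\Phi_\tau(M),\qquad \mathcal K=\|Y\Pi\|^2+\ell(S),\qquad \mathcal H=\mathcal G+\mathcal K.$$
The state is **centered** if $\mathcal H\le1/20$.

Centering contains a form of CNC. If $v,z$ are unit vectors and $Uz=0$, the curvature of $f$ along $vz^\top$ is $v^\top\nabla\varphi(X)v$. These are the escape directions of the saddle points. A centered state has $S\succeq I/2$, which gives
$$\|v^\top m_{t-1}(I-\Pi)\|^2\ge\frac{\tau_t}{2\eta}\qquad\text{for every unit }v.$$

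### 3.2 Convergence results

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with schedule (2). Fix $T\ge1$ and $\delta\in(0,1)$, and let $\iota=\log(6T/\delta)$. Suppose that, conditionally on the past,*
$$\mathbb E E_t=0,\qquad \mathbb E\exp(\|E_t\|^2/\varsigma_t^2)\le2,\qquad \varsigma_t^2:=\frac{\kappa^2\tau_t^2}{\theta_t\iota}.$$
*Suppose also that one of the following holds:*

*(a) the perturbations are Gaussian and $k\ge C(d^2+\iota)\max\{1,(1-\beta)^2/(\eta\tau_T)\}$;*

*(b) the perturbations are orthogonalized and $k\ge3d$.*

*Then with probability at least $1-\delta$, for all $1\le t\le T$, the state is centered and*
$$\varphi(U_tU_t^\top)-\varphi^*\le5d\tau_t\le C\Big(\frac{d^3(1-\beta)}t+\frac{d^4}{t^2}\Big).$$
*In case (b) with exact gradients, this holds deterministically for all $t\ge1$.*

**Theorem 2.** *Fix $T\ge1$, $\beta\in[0,1]$ and any width. Run Algorithm 1 with exact gradients, any $\eta\le4$, any nondecreasing $\beta_t\in[0,\beta]$, and any nonincreasing $\lambda_t\in[0,1/\eta]$. Let the initialization and the perturbations have any joint law that does not depend on $\varphi$. Then there is a $\varphi$ satisfying Assumption 1, with $d=1$, for which with probability at least $1/2$,*
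$$\varphi(U_TU_T^\top)-\varphi^*\ge c\Big(\frac{1-\beta}T+\frac1{T^2}\Big).$$

A step size above $4$ already makes the method unstable on the one-dimensional loss $\varphi(X)=X$.

**Remark 1 (choice of $\beta$).** Raising the momentum reduces the iteration bound in proportion to $1-\beta$ until $1-\beta\approx\sqrt\epsilon/d$. In fixed dimension, the complexity is $\Theta(1/\epsilon)$ without momentum and $\Theta(1/\sqrt\epsilon)$ with it. Retuning the constant step size of SGD does not close this gap.

**Remark 2 (samples).** Suppose that the per-sample gradients of $\varphi$ have norm at most $b$. By the Hoeffding inequality in Hilbert space (Pinelis, 1994), a batch of size $O(1+b^2/\varsigma_t^2)$ meets the noise condition. For $\beta=1$ we have $\sum_{t<T}\theta_t\tau_t^{-2}\le d/(2\kappa\tau_T^2)$. Accuracy $\epsilon$ then uses $O(T+b^2d^3\iota/\epsilon^2)$ samples.

**Remark 3 (scope).** We do not claim that the powers of $d$ are optimal. Accelerated projected gradient on the convex problem has no such factors. The content of Theorem 1 is that the standard training algorithm, run on the nonconvex parametrization, attains the same exponent in $t$.

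#### 3.2.1 Escaping saddle points

In the lemmas, the hidden constants do not depend on $\kappa$. The first two lemmas are proved in Appendix A.

**Lemma 1 (central path).** *For $\tau\le\tau_0$,*
$$\operatorname{tr}M\le2,\qquad \varphi(M)-\varphi^*\le2d\tau,\qquad \|M^{-1}\|_2\le101/\tau.$$
*If $\tau^+=\tau/(1+\omega)$ with $0\le d\omega\le1/6$, then $\|M_{\tau^+}-M\|_M\le6d\omega$.*

**Lemma 2 (near the path).** *If $\mathcal G\le1/12$, then*
$$\tfrac12M\preceq X\preceq\tfrac32M,\qquad \|U\|^2\le3,\qquad \|X^{-1}\|_2\lesssim1/\tau,\qquad \|X-M\|_M^2\le3\mathcal G,$$
$$\|\nabla\varphi(X)-\nabla\varphi(M)\|^2\le2\tau\mathcal G,\qquad \|N\|\lesssim\kappa,\qquad \varphi(X)-\varphi^*\le5d\tau.$$
*If $\mathcal K\le1/12$, then $\frac12I\preceq S\preceq\frac32I$, $\|S-I\|^2\le3\mathcal K$ and $\|Y\|_2\lesssim1$.*

It thus suffices to keep the state centered. We split one iteration into three moves. Put $\zeta=\sqrt{1-\beta_t^2}$ and $e=(\eta/u)E_tU$.

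- **Friction:** $Y'=\beta_tY-\zeta\Xi_t-e$.
- **Transport:** $\bar Y=Y'-N(U)$, then $U^+=U+u\bar Y$, then $Y''=\bar Y-N(U^+)$.
- **Cooling:** advance the parameters and set $Y^+=\frac{u}{u^+}(Y''+N(U^+))-N^+(U^+)$.

This splitting is exact. Indeed $(\eta/u)AU=(1+\beta_t)N$ and $\eta\sigma_t/u=\zeta$, so $\bar Y=-(\eta/u)m_t$.

Friction reduces only $\mathcal K$. To reduce $\mathcal G$ as well, we need a direction in $U$ that moves $X$ exactly along $X-M$. Let $W$ be the symmetric solution of
$$WX+XW=X-M,\qquad\text{and set}\qquad Z(U)=WU,\quad J=\langle Y,Z\rangle.$$
In an eigenbasis of $X$, the solution of $WX+XW=\Delta$ has entries $\Delta_{ij}/(x_i+x_j)$. Since $x_i+x_j\ge2\sqrt{x_ix_j}$,
$$\|W\|\le\tfrac12\|\Delta\|_X,\qquad \operatorname{tr}W=\tfrac12\operatorname{tr}(X^{-1}\Delta). \tag{4}$$
Since $Z=Z\Pi$, it follows that when $\mathcal G\le1/12$,
$$\|Z\|\lesssim\sqrt{\mathcal G},\qquad |J|\lesssim\sqrt{\mathcal G\mathcal K}. \tag{5}$$

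The next lemma is the key estimate. Its constants do not depend on the condition number of $X$.

**Lemma 3.** *If $M\preceq3X$, then for every $V\in\mathbb R^{d\times k}$,*
$$\langle N,Z\rangle\ge\frac u4\mathcal G+\frac u2\operatorname{tr}W,\qquad \frac{d}{ds}\Big|_{s=0}\langle V,Z(U+sV)\rangle\le\langle W,VV^\top\rangle+3\|V\Pi\|^2.$$

*Proof.* We have $\langle N,Z\rangle=\frac u4\langle A/\tau,X-M\rangle$ and $A/\tau=\nabla\Phi_\tau(X)+X^{-1}$. Convexity of $\Phi_\tau$ and (4) give the first claim.

The derivative in the second claim is $\langle W,VV^\top\rangle+\frac12\langle\dot W,\dot X\rangle$, where $\dot X=VU^\top+UV^\top$. Let $\Gamma$ be the symmetric solution of $\Gamma X+X\Gamma=\dot X$. Then $V-\Gamma U$ is orthogonal to $DU$ for every symmetric $D$. Taking $D=\Gamma$ gives $\|\Gamma U\|\le\|V\Pi\|$.

The matrix $B=\frac12I-W$ solves $BX+XB=M$. Hence $B=\int_0^\infty e^{-rX}Me^{-rX}dr\preceq\frac32I$. Differentiating the equation for $W$ gives $\dot WX+X\dot W=B\dot X+\dot XB$. Therefore
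$$\tfrac12\langle\dot W,\dot X\rangle=\tfrac12\langle\dot WX+X\dot W,\Gamma\rangle=\operatorname{tr}(B\dot X\Gamma)=\operatorname{tr}(B\Gamma X\Gamma)+\tfrac12\operatorname{tr}(M\Gamma^2)\le3\|\Gamma U\|^2.\qquad\blacksquare$$

When $VV^\top\approx I$, the term $\langle W,VV^\top\rangle$ cancels the term $\operatorname{tr}W$ in the evolution of $J$. This is how the stored noise acts as a log-determinant barrier, although the algorithm never computes one.

The next three lemmas treat the three moves, and are proved in Appendices B–D. Let $Q$ be the projection onto the span of the rows of $U$ and $Y$, and let $\gamma^2=\kappa^2\rho/\theta$. Call the noise *typical* if
$$\|\Xi Q\|\le\gamma,\qquad \|\Xi\Xi^\top-I\|\le\gamma,\qquad \|e\|^2\le3\kappa^2\rho. \tag{6}$$

**Lemma 4 (friction).** *From a centered state, with typical noise,*
$$\mathcal K'\le(1-\tfrac78\theta)\mathcal K+C\kappa^2\rho+\zeta\langle\Gamma_1,\Xi\rangle+\langle\Gamma_2,e\rangle.$$
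*Here $\Gamma_1=\Gamma_1Q$ and $\Gamma_2$ depend only on the state and have norm $O(\sqrt{\mathcal K})$. In particular,*
$$\mathcal K'\le\mathcal K+C\kappa\qquad\text{and}\qquad \mathcal K'\le2\mathcal K+C\kappa^2\rho.$$

**Lemma 5 (transport).** *Suppose that transport takes a centered state, indexed $0$, to a state indexed $1$. Then $\mathcal H_1\le\mathcal H_0+C\kappa$, and*
$$(\mathcal H_1-\|N_1\|^2)-(\mathcal H_0-\|N_0\|^2)\le C\kappa^2(\theta\mathcal K_0+\theta\mathcal K_1+\rho), \tag{7}$$
$$J_1-J_0\le u\big(-\tfrac18\mathcal G_0+C\mathcal K_0+C\kappa\big). \tag{8}$$

**Lemma 6 (cooling).** *From a centered state, cooling increases $\mathcal G$ by at most $C\kappa\rho$. It changes each of $\mathcal K$, $\|N\|^2$ and $(u/\theta)J$ by at most $C\kappa\rho$ in absolute value. Moreover $\theta^+\ge\theta/2$.*

Appendix E combines these lemmas into a Lyapunov function that contracts at a rate proportional to $\rho\asymp\eta\tau/(1-\beta_t)$. This is where the factor $1-\beta$ comes from.

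## 4 Conclusion

For wide factorized models, momentum accelerates the entire run by the factor $1-\beta$, up to Nesterov's rate, and no property of the trajectory needs to be assumed. The correlation between momentum and escape directions is maintained automatically, and it keeps the iterates close to a central path.

Our proof uses an injected perturbation and a prescribed annealing schedule. We do not know whether the same rate holds with constant noise, with Gaussian perturbations at width $O(d)$, or without the factors of $d$.

## References

- J. Abernethy and E. Hazan. Faster convex optimization: simulated annealing with an efficient universal barrier. ICML, 2016.
- R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 2019.
- S. Bhojanapalli, A. Kyrillidis and S. Sanghavi. Dropping convexity for faster semi-definite optimization. COLT, 2016.
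- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- G. Bussi and M. Parrinello. Accurate sampling using Langevin dynamics. *Phys. Rev. E*, 2007.
- F. Chen, Y. Lin, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for kinetic mean field Langevin dynamics. *Electron. J. Probab.*, 2024.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
- S. Du and J. Lee. On the power of over-parametrization in neural networks with quadratic activation. ICML, 2018.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- C. He and S. Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.
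- Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.
- C. Jin, P. Netrapalli and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
- A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.
- R. Kidambi, P. Netrapalli, P. Jain and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. ICLR, 2018.
- H. Li and Z. Lin. Provable accelerated gradient method for nonconvex low rank optimization. *Mach. Learn.*, 2020.
- J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
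- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- C. Villani. Hypocoercivity. *Mem. AMS*, 2009.
- J.-K. Wang and J. Abernethy. Quickly finding a benign region via heavy ball momentum in non-convex optimization. arXiv:2010.01449, 2020.
- J.-K. Wang, C.-H. Lin and J. Abernethy. Escaping saddle points faster with stochastic momentum. ICLR, 2020; arXiv:2106.02985.
- Z. Xu, Y. Wang, T. Zhao, R. Ward and M. Tao. Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. NeurIPS, 2024.
- S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Proof of Lemma 1 and Lemma 2

**Lemma 1.** The optimality condition is
$$\nabla\varphi(M)+d\tau I=\tau M^{-1}. \tag{9}$$
By convexity,
$$0\le\varphi(M)-\varphi^*\le\tau\langle M^{-1}-dI,M-X^*\rangle\le d\tau(2-\operatorname{tr}M).$$
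This gives the first two bounds. Then (9) gives $\|\tau M^{-1}\|_2\le1+d\tau\le101$.

Write $M^+=M_{\tau^+}$ and $\Delta=M^{-1/2}(M^+-M)M^{-1/2}$. Monotonicity of $\nabla\varphi$, together with (9) at both temperatures, gives
$$\langle M^{-1}-(M^+)^{-1},M^+-M\rangle\le\omega\langle dM-I,\Delta\rangle\le3d\omega\|\Delta\|.$$
In terms of the eigenvalues $\delta_i$ of $\Delta$, the left side is $\sum_i\delta_i^2/(1+\delta_i)\ge\|\Delta\|^2/(1+\|\Delta\|)$. Hence $\|\Delta\|\le6d\omega$. ∎

**Lemma 2.** For $x>-1$ we have $x-\log(1+x)\ge x^2/(2(1+|x|))$. Therefore
$$\ell(S)\ge\frac{r^2}{2(1+r)},\qquad r=\|S-I\|. \tag{10}$$
In particular, $\ell(S)\le1/12$ implies $r\le1/2$ and $r^2\le3\ell(S)$. Since $YY^\top=S+Y\Pi Y^\top$, the claims involving $\mathcal K$ follow.

Let $b(X)=\varphi(X)-\varphi(M)-\langle\nabla\varphi(M),X-M\rangle\ge0$. By (9),
$$\mathcal G=b(X)/\tau+\ell(M^{-1/2}XM^{-1/2}). \tag{11}$$
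With (10) and Lemma 1, this gives the first four claims.

Put $g=\nabla\varphi(X)-\nabla\varphi(M)$, so that $\|g\|\le2$. The segment from $X$ to $X-g$ lies in the ball of radius $5$. Thus $0\le b(X-g)\le b(X)-\|g\|^2/2$, which gives $\|g\|^2\le2\tau\mathcal G$.

Next, $A=\tau M^{-1}+g$ and $\|\tau M^{-1}U\|^2\le\frac32\tau^2\operatorname{tr}M^{-1}\lesssim d\tau$. Hence $\|N\|\lesssim h\sqrt d\lesssim\kappa$.

Finally,
$$\frac{\varphi(X)-\varphi(M)}\tau=\mathcal G+d\operatorname{tr}(M-X)+\log\det(M^{-1}X)\le3d,$$
and Lemma 1 gives the last claim. ∎

## B Proof of Lemma 4

Note that $\theta\le\zeta^2\le2\theta$, that $\theta\gamma^2=\kappa^2\rho$, and that $e=e\Pi$. By (6),
$$\|Y'\Pi\|^2\le\beta_t^2\|Y\Pi\|^2-2\beta_t\langle Y\Pi,\zeta\Xi+e\rangle+C\kappa^2\rho.$$

Let $Y_\perp=Y(I-\Pi)$ and $\bar S=\beta_t^2S+\zeta^2I$. Then $S'=\bar S+D_1+D_2$, where
$$D_1=-\beta_t\zeta(Y_\perp\Xi^\top+\Xi Y_\perp^\top),\qquad D_2=\zeta^2\big(\Xi(I-\Pi)\Xi^\top-I\big).$$
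Since $Y_\perp=Y_\perp Q$, (6) gives $\|D_1\|\lesssim\sqrt\theta\,\gamma$ and $\|D_2\|\lesssim\theta\gamma$.

Convexity gives $\ell(\bar S)\le\beta_t^2\ell(S)$. Also $\bar S\succeq I/2$ and $\|I-\bar S^{-1}\|\lesssim\sqrt{\mathcal K}$. The Hessian of $\ell$ is bounded on $\{S\succeq I/4\}$, so
$$\ell(S')\le\beta_t^2\ell(S)+\langle I-\bar S^{-1},D_1\rangle+C\theta\gamma\sqrt{\mathcal K}+C\theta\gamma^2.$$

Add the two bounds. Using $\beta_t^2\le1-\theta$ and $C\theta\gamma\sqrt{\mathcal K}\le\theta\mathcal K/8+C'\theta\gamma^2$, we obtain the main claim with
$$\Gamma_2=-2\beta_tY\Pi,\qquad \Gamma_1=\Gamma_2-2\beta_t(I-\bar S^{-1})Y_\perp.$$
By (6), the two linear terms are $O(\kappa\sqrt{\rho\mathcal K})$, which gives the last two inequalities. ∎

## C Proof of Lemma 5

Here $\bar Y=Y_0-N_0=Y_1+N_1$. For $s\in[0,u]$, let $U(s)=U_0+s\bar Y$, and define $X(s)$, $\Pi(s)$, $W(s)$ accordingly. With $R=\bar YU_0^\top$ and $P=\bar Y\bar Y^\top$,
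$$X(s)=X_0+s(R+R^\top)+s^2P.$$

**Step 1: the move is short.** Since $N_0=N_0\Pi_0$, Lemma 2 gives
$$\|\bar Y\Pi_0\|+\|P-I\|\lesssim\sqrt{\mathcal K_0}+\kappa,\qquad \|P\|\lesssim\sqrt d,\qquad \|R\|\lesssim1.$$
We have $\|RX_0^{-1/2}\|=\|\bar Y\Pi_0\|$ and $u\|X_0^{-1/2}\|_2\lesssim h$. Consequently
$$\|X(s)-X_0\|\lesssim u,\qquad \|X(s)-X_0\|_{X_0}\lesssim h+h^2\sqrt d\lesssim h. \tag{12}$$
For small $\kappa$ it follows that $M/3\preceq X(s)\preceq2M$. Moreover,
$$\|\bar Y\Pi(s)\|=\|(R+sP)X(s)^{-1/2}\|\lesssim\sqrt{\mathcal K_0}+\kappa. \tag{13}$$

By Lemma 2 and (12), the first term of (11) changes by $O((u\sqrt\tau+u^2)/\tau)=O(h)$. The second term also changes by $O(h)$, because $\nabla\ell$ has bounded norm along the way. Hence $\mathcal G_1\le\mathcal G_0+Ch\le1/12$, and so $\|N_1\|\lesssim\kappa$.

**Step 2: a conserved determinant.** Each of the three updates in the transport move multiplies the stacked matrix $\binom UY$ on the left by a block triangular matrix with identity diagonal blocks. The determinant of its Gram matrix is therefore unchanged. By the Schur complement formula,
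$$\det X_1\det S_1=\det X_0\det S_0. \tag{14}$$
By (12), $|\log\det X_1-\log\det X_0|\lesssim h\sqrt d\lesssim\kappa$. By (13) and $N_i=N_i\Pi_i$, we have $\|Y_1\|^2-\|Y_0\|^2=O(\kappa)$. Since $\mathcal K=\|Y\|^2-\log\det S-d$, we conclude that $\mathcal H_1\le\mathcal H_0+C\kappa\le1/12$.

**Step 3: proof of (7).** We first bound $R$ by the velocities at the two ends. We have $2\bar Y=Y_0+Y_1+N_1-N_0$, where
$$N_1-N_0=\frac u{2\tau}\big[(A_1-A_0)U_1+uA_0\bar Y\big].$$
Here $\|A_0\|_2\le101$ and $\|A_1-A_0\|\le\|X_1-X_0\|\lesssim u(\|R\|+u\sqrt d)$. Multiply on the right by $U_0^\top$, and use $Y_1U_0^\top=Y_1U_1^\top-uY_1\bar Y^\top$. This gives
$$\|R\|\lesssim\sqrt{\mathcal K_0}+\sqrt{\mathcal K_1}+u\sqrt d+h^2\|R\|. \tag{15}$$
For small $\kappa$, the last term is absorbed into the left side.

Let $F(s)=\varphi(X(s))/\tau+d\operatorname{tr}X(s)$, so that $uF'(s)=4\langle N(U(s)),\bar Y\rangle$. We have
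$$\|Y_0\|^2-\|N_0\|^2=\|\bar Y\|^2+2\langle\bar Y,N_0\rangle,\qquad \|Y_1\|^2-\|N_1\|^2=\|\bar Y\|^2-2\langle\bar Y,N_1\rangle.$$
With (14), the left side of (7) therefore equals
$$F(u)-F(0)-\tfrac u2\big(F'(0)+F'(u)\big).$$
This is the error of the trapezoid rule, so it is at most $\frac{u^3}{12}\sup|F'''|$. Now
$$\tau F'''=D^3\varphi[\dot X,\dot X,\dot X]+6D^2\varphi[\dot X,P],\qquad \|\dot X\|\lesssim\|R\|+u\sqrt d\lesssim1.$$
By (15) and (3), the error is at most
$$Ch^2u\sqrt d\,\big(\sqrt{\mathcal K_0}+\sqrt{\mathcal K_1}+u\sqrt d\big)\lesssim\kappa^2\big(u\sqrt{\mathcal K_0}+u\sqrt{\mathcal K_1}+u^2\big).$$
Since $u=\sqrt{\theta\rho}$ and $\theta\le1$, this proves (7).

**Step 4: proof of (8).** We have
$$J_1-J_0=\langle\bar Y,Z_1-Z_0\rangle-\langle N_0,Z_0\rangle-\langle N_1,Z_1\rangle.$$
Apply Lemma 3 along the segment and discard the term $-u\mathcal G_1/4\le0$:
$$J_1-J_0\le-\frac u4\mathcal G_0-\frac u2(\operatorname{tr}W_0+\operatorname{tr}W_1)+\int_0^u\Big(\operatorname{tr}W(s)+\|W(s)\|\,\|P-I\|+3\|\bar Y\Pi(s)\|^2\Big)ds.$$
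By (4), $\operatorname{tr}W(s)=\frac12(d-\operatorname{tr}MX(s)^{-1})$. By (12), this varies by $O(h\sqrt d)=O(\kappa)$ along the segment. The trace terms therefore contribute $O(u\kappa)$ in total.

By (4) and (12), $\|W(s)\|\lesssim\sqrt{\mathcal G_0}+\kappa$. With (13), the rest of the integrand is $O(\sqrt{\mathcal G_0\mathcal K_0}+\mathcal K_0+\kappa)$. Young's inequality gives (8). ∎

## D Proof of Lemma 6

Write $(U,Y)$ for the state before cooling. By (2), $\tau^+=\tau/(1+\omega)$ with
$$d\omega=\kappa\eta\tau/\theta\le\kappa\rho\le2\kappa.$$
Also $\theta/\sqrt{1+\omega}\le\theta^+\le\theta$. Hence each of $\tau$, $\theta$ and $u$ is multiplied by $1+O(\omega)$. It suffices to bound each change by $O(d\omega)$.

Since $\Phi_\tau(M)\le\Phi_\tau(M^+)$, Lemma 2 gives
$$\mathcal G^+-\mathcal G\le\frac\omega\tau\big(\varphi(X)-\varphi(M^+)\big)\le5d\omega.$$

Write $N=\frac u{2\tau}\nabla\varphi(X)U+\frac{ud}2U$. Both $N$ and the second summand have norm $O(\kappa)$, so the first does too. Each summand is multiplied by $1+O(\omega)$, so $\|N^+-N\|\lesssim\omega$.

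The formula for $Y^+$ now gives $\|(Y^+-Y)\Pi\|\lesssim\omega$ and $S^+=(u/u^+)^2S$. Since $\ell(xS)-\ell(S)=(x-1)\operatorname{tr}S-d\log x$, we get $|\mathcal K^+-\mathcal K|\lesssim d\omega$.

Finally, (4) and Lemma 1 give $\|Z^+-Z\|\lesssim\|M^+-M\|_X\lesssim d\omega$. Since $J=\langle Y\Pi,Z\rangle$ and $u/\theta\le\sqrt2$, the quantity $(u/\theta)J$ changes by $O(d\omega)$. ∎

## E Proof of Theorem 1

### E.1 One iteration

We choose a small absolute constant $a>0$ first, and $\kappa$ afterwards. Define
$$\mathcal F=\mathcal H-\|N\|^2+a\frac u\theta J,\qquad \mathcal L=\mathcal F-\frac\theta4\mathcal K.$$
By (5) and Lemma 2, whenever $\mathcal H\le1/12$,
$$\tfrac12\mathcal H-C\kappa^2\le\mathcal L\le2\mathcal H. \tag{16}$$

Suppose that $\mathcal H_t\le1/30$ and that the noise at time $t$ is typical. Each move raises $\mathcal H$ by at most $C\kappa$. The intermediate states and the next state are therefore centered, and Lemmas 4–6 apply. Put
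$$\xi_t=\zeta\Big\langle\Gamma_1-\frac{au}\theta Z,\ \Xi_t\Big\rangle+\Big\langle\Gamma_2-\frac{au}\theta Z,\ e\Big\rangle.$$

Friction sends $J$ to $(1-\theta)J-\langle Z,\zeta\Xi_t+e\rangle$. By (5), $au|J|\le\theta\mathcal K_t/8+Ca^2\rho\mathcal G_t$. So friction changes $\mathcal F$ by at most
$$-\tfrac34\theta\mathcal K_t+Ca^2\rho\mathcal G_t+C\kappa^2\rho+\xi_t.$$
By Lemma 5, transport changes $\mathcal F$ by at most
$$C\kappa^2(\theta\mathcal K'+\theta\mathcal K''+\rho)+a\rho\big(-\tfrac18\mathcal G_t+C\mathcal K'+C\kappa\big).$$
Cooling changes it by at most $C\kappa\rho$.

Add these three bounds, using $\mathcal K'\le2\mathcal K_t+C\kappa^2\rho$, $\mathcal K''\le\mathcal K_{t+1}+C\kappa\rho$ and $\rho\le2\theta$. For small $a$ and $\kappa$,
$$\mathcal F_{t+1}\le\mathcal F_t-\frac{\theta_t}2\mathcal K_t-\frac a{16}\rho_t\mathcal G_t+\frac{\theta_t}8\mathcal K_{t+1}+C\kappa\rho_t+\xi_t.$$
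Since $\theta_{t+1}\ge\theta_t/2$, this implies $\mathcal L_{t+1}\le\mathcal L_t-\frac a{16}\rho_t\mathcal H_t+C\kappa\rho_t+\xi_t$. By (16),
$$\mathcal L_{t+1}\le\Big(1-\frac a{32}\rho_t\Big)\mathcal L_t+C\kappa\rho_t+\xi_t. \tag{17}$$
From now on $a$ is fixed.

### E.2 The noise

We consider only times before the first $t$ with $\mathcal H_t>1/30$, and set $\xi_t=0$ from then on.

**Minibatch noise.** By (3) and $\|U\|^2\le3$,
$$\|e\|^2\le\frac{3\kappa^2\rho_t}{\iota}\cdot\frac{\|E_t\|^2}{\varsigma_t^2}.$$
The last condition of (6) therefore fails with probability at most $2e^{-\iota}$. The second term of $\xi_t$ is conditionally centered and sub-Gaussian, with variance proxy $O(\kappa^2\rho_t/\iota)$.

**Orthogonalized perturbations.** Here $\Xi_tQ=0$ and $\Xi_t\Xi_t^\top=I$. The first two conditions of (6) hold, and the first term of $\xi_t$ is zero.

**Gaussian perturbations.** Let $y=(d^2+\iota)/k$. We have
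$$\rho_t/\theta_t\ge\eta\tau_t/\theta_t^2\ge\eta\tau_T/\theta_T^2\qquad(t\le T).$$
So if the constant in (a) is large enough, $y\le c\kappa^2\rho_t/\theta_t$ for any prescribed $c>0$.

Conditionally on the past, $k\|\Xi_tQ\|^2$ is chi-squared with at most $2d^2$ degrees of freedom. Thus $\|\Xi_tQ\|\lesssim\sqrt y$ except with probability $e^{-\iota}$.

For a fixed symmetric $D$ with $\|D\|=1$, Bernstein's inequality gives
$$\mathbb P\big(|\langle D,\Xi_t\Xi_t^\top-I\rangle|>x\big)\le2e^{-ck\min(x^2,x)}.$$
A union bound over a $\frac12$-net of size at most $5^{d^2}$ gives $\|\Xi_t\Xi_t^\top-I\|\lesssim\sqrt y$ except with probability $e^{-\iota}$. The first two conditions of (6) follow. The first term of $\xi_t$ is conditionally Gaussian, with variance $O(\theta_t/k)=O(\kappa^2\rho_t/\iota)$.

The same net argument applies to the stacked matrix $\hat\Xi=\binom{\Xi_{-2}}{\Xi_{-1}}$. Except with probability $e^{-\iota}$,
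$$\|\hat\Xi\hat\Xi^\top-I\|\le\kappa. \tag{18}$$
For orthogonalized perturbations, (18) holds by definition.

**Accumulated noise.** Let $w_{s,t}=\prod_{j=s+1}^t(1-a\rho_j/32)$. These weights are deterministic, lie in $[0,1]$, and satisfy $\sum_{s\le t}w_{s,t}\rho_s\le32/a$ by telescoping. Hence $\sum_{s\le t}w_{s,t}\xi_s$ is sub-Gaussian with variance proxy $O(\kappa^2/\iota)$. Except with probability $e^{-\iota}$,
$$\sum_{s\le t}w_{s,t}\xi_s\le C\kappa. \tag{19}$$

By a union bound, (6), (18) and (19) hold for all relevant $t<T$ with probability at least $1-(5T+1)e^{-\iota}\ge1-\delta$. In case (b) with exact gradients, they always hold. We now work on this event.

### E.3 Initialization and induction

By (18), $\|dX_0-I\|\le\kappa$. Therefore
$$\nu:=\|X_0^{1/2}\nabla\Phi_{\tau_0}(X_0)X_0^{1/2}\|\le\|X_0\|_2/\tau_0+\kappa\le1/40.$$
Let $r=\|M-X_0\|_{X_0}$. Convexity of $\varphi$ and (10) give
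$$0\le\mathcal G_0\le\nu r-\frac{r^2}{2(1+r)}.$$
Hence $r\le4\nu$ and $\mathcal G_0\le4\nu^2\le1/400$. Since $Y_0=-\Xi_{-1}-N_0$, Lemma 2 and (18) give $\mathcal K_0\lesssim\kappa^2$. So $\mathcal H_0\le1/300$ and $\mathcal L_0\le1/150$.

Suppose that $\mathcal H_s\le1/30$ for all $s\le t$. Unrolling (17) and using (19) gives $\mathcal L_{t+1}\le1/150+C\kappa$. The state at time $t+1$ is centered by Section E.1, so (16) applies and yields
$$\mathcal H_{t+1}\le1/75+C\kappa\le1/30.$$
By induction, all states up to time $T$ are centered. Lemma 2 then gives $\varphi(U_tU_t^\top)-\varphi^*\le5d\tau_t$.

### E.4 The rate

Let $s_t=1/\tau_t$. A step with $\theta_t=1-\beta$ increases $s_t$ by $\kappa\eta/(d(1-\beta))$. Any other step increases $\sqrt{s_t}$ by at least $\kappa\sqrt\eta/(3d)$, because $\sqrt{1+\omega}\ge1+\omega/3$ for $\omega\le1$. At least half of the first $t$ steps are of one kind. Therefore
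$$\tau_t\le\frac{2d(1-\beta)}{\kappa\eta t}+\frac{36d^2}{\kappa^2\eta t^2}.$$
Substituting $\eta=\kappa^2/d$ completes the proof. ∎

## F Proof of Theorem 2

Let $D=\min\{T,1/(1-\beta)\}$ and $g=c_0/(DT)$, where $c_0$ is a small absolute constant.

**Two losses.** Let $q$ be smooth, odd and nondecreasing, with $q(x)=1$ for $x\ge1/8$. Define convex functions on $\mathbb R$ by
$$\varphi_0'(x)=g\,q(x-\tfrac14),\qquad \varphi_1'(x)=g\,q(x-\tfrac34).$$
Both satisfy Assumption 1 when $c_0$ is small. The vector fields $U\mapsto\varphi_i'(\|U\|^2)U$ are $O(g)$-Lipschitz, and they differ by at most $2g$ everywhere.

Run the algorithm on both losses with the same initialization and perturbations. If both final errors are below $g/16$, then $\|U_T^{(0)}\|^2<7/16$ and $\|U_T^{(1)}\|^2>9/16$. The final iterates are then more than $1/12$ apart. We show that this cannot happen.

The difference $\Delta_t$ of the two runs satisfies $\Delta_0=\Delta_{-1}=0$ and
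$$\Delta_{t+1}-\Delta_t=\beta_t(\Delta_t-\Delta_{t-1})-\alpha_t\Delta_t+r_t,\qquad \|r_t\|\le Cg(1+\|\Delta_t\|), \tag{20}$$
where $\alpha_t=\eta\lambda_t\in[0,1]$.

**The impulse response.** Let $z$ solve the scalar homogeneous version of (20) with $z_s=0$ and $z_{s+1}=1$, and put $v_t=z_t-z_{t-1}$. Define
$$\mathcal Q_t(z,z')=\tfrac12(1+\beta_t)(z-z')^2+\alpha_tzz'\ \ge\ \tfrac14(z-z')^2.$$
Multiplying the recursion by $v_{t+1}+v_t$ gives
$$\mathcal Q_t(z_{t+1},z_t)=\mathcal Q_t(z_t,z_{t-1})-\tfrac12(1-\beta_t)(v_{t+1}+v_t)^2.$$
Since the schedules are monotone,
$$\mathcal Q_{t+1}\le\big(1+2(\beta_{t+1}-\beta_t)+(\alpha_t-\alpha_{t+1})\big)\mathcal Q_t.$$
These factors have product at most $e^3$, so $v_t^2\le4e^3<81$.

While $z_t>0$, we have $v_{t+1}\le\beta\max\{v_t,0\}$. During any positive excursion up to time $T$, therefore, $z_t\le9\sum_{j<T}\beta^j\le9D$. The same argument applies to $-z$.

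**Conclusion.** Summing the impulse responses in (20),
$$\max_{t\le T}\|\Delta_t\|\le CDTg\Big(1+\max_{t\le T}\|\Delta_t\|\Big).$$
For small $c_0$, this gives $\|\Delta_T\|\le1/12$. So on every sample path, at least one of the two runs has error at least $g/16$. One of the two losses thus has this error with probability at least $1/2$. Finally, $1/(DT)=\max\{(1-\beta)/T,\,1/T^2\}$. ∎
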